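# Lines, Calibration, and Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Bartlett, Jordan, and McAuliffe gives the best bound on excess misclassification risk in terms of the excess risk under a nonnegative margin-based loss, and shows that the bound is informative exactly when the loss is classification-calibrated. We give a short, self-contained proof of the whole theorem, with no convexity, continuity, or boundedness assumption on the loss. The proof works with straight lines under one graph. An arbitrary line gives the bound, a tangent line gives its optimality, and an explicit line gives the characterization of calibration. No theorem of convex analysis or measurable selection is used. Beyond basic integration, the main tool is that a semicontinuous function attains its extremum on a compact interval. The low-noise version of the bound follows in the same way.

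KEY WORDS: Affine minorant; Bayes-risk consistency; Classification-calibration; Excess risk; Surrogate loss.

## 1. INTRODUCTION

A classifier is judged by how often it errs, but it is usually trained by minimizing something else. Boosting, logistic regression, and the support vector machine all replace the 0–1 loss of a discriminant $f$ by a function $\phi(Yf(X))$ of its margin. To justify such a method, one must convert a guarantee on the surrogate risk $R_\phi(f)$ into a guarantee on the error probability $R(f)$.

Zhang (2004a) found such conversions for a family of convex losses. Bartlett, Jordan, and McAuliffe (2006), hereafter BJM, settled the question for every nonnegative $\phi$. They constructed a function $\psi$ for which

$$\psi\big(R(f)-R^*\big)\le R_\phi(f)-R_\phi^*, \tag{1}$$

where the stars denote optimal values. They also showed that $\psi$ cannot be improved, and that (1) yields consistency precisely when $\phi$ is classification-calibrated.

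Inequality (1) is the easy part of their theorem. The other two parts rest on a nine-part lemma, which establishes the continuity of four functions with two appeals to a theorem on locally simplicial sets (Rockafellar 1997, thm. 10.2). They also rest on two facts that are stated without proof: the convex hull of a certain epigraph is closed, and combinations of two points suffice to describe its lower boundary. The standard justification is Carathéodory's theorem and its refinements (Rockafellar 1997, sec. 17).

Later work has widened the setting or specialized the loss. Steinwart (2007) compared general pairs of losses, using measurable selection theory. Scott (2010) treated label-dependent costs, and again obtained the positivity of $\psi$ from the closedness of a convex hull. Reid and Williamson (2009) gave a simple derivation of tight bounds for proper losses.

In this article we keep the full generality of BJM and remove the convex analysis. We use only that $\psi$ is, by definition, the supremum of the lines below an explicit function $\tilde\psi$. One inequality shows that $\tilde\psi$ is lower semicontinuous, and each part of the theorem then comes from a single line. We know of no simpler complete proof of all three parts.

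Section 2 contains the definitions, the theorem, and its entire proof. Section 3 applies the method under low noise, and Section 4 concludes. The Appendix, which the proof does not use, explains why the remaining analytic steps belong to the problem.

## 2. COMPARING THE TWO EXCESS RISKS

### 2.1 Setup

Let $\mathcal X$ be a nonempty measurable space, let $(X,Y)$ take values in $\mathcal X\times\{\pm1\}$, and let $\eta(x)=P(Y=1\mid X=x)$. Fix a measurable $\phi:\mathbb R\to[0,\infty)$. With the convention $\operatorname{sign}(0)=-1$, put

$$R(f)=P\big(\operatorname{sign}f(X)\ne Y\big),\qquad R_\phi(f)=\mathbf E\,\phi(Yf(X)).$$

Their infima over measurable $f:\mathcal X\to\mathbb R$ are $R^*$ and $R_\phi^*$. We allow $R_\phi(f)=\infty$, noting that $R_\phi^*\le\phi(0)<\infty$. As is implicit in BJM, "$|\mathcal X|\ge2$" means that $\mathcal X$ has two points that some measurable set separates.

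### 2.2 Conditional Risks and Calibration

For $\eta\in[0,1]$ and $\alpha\in\mathbb R$, let $C_\eta(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$. Its best value, and its best value among predictions of the wrong sign, are

$$H(\eta)=\inf_\alpha C_\eta(\alpha),\qquad H^-(\eta)=\inf_{\alpha:\,\alpha(2\eta-1)\le0}C_\eta(\alpha).$$

Both lie in $[0,\phi(0)]$. The cost of a wrong sign is

$$\tilde\psi(t)=H^-\Big(\frac{1+t}2\Big)-H\Big(\frac{1+t}2\Big),\qquad t\in[-1,1].$$

Clearly $\tilde\psi\ge0$ and $\tilde\psi(0)=0$. The identity $C_{1-\eta}(\alpha)=C_\eta(-\alpha)$ shows that $\tilde\psi$ is even, and that

$$H^-(\eta)=\inf_{\alpha\le0}C_\eta(\alpha) \tag{2}$$

holds at $\eta=1/2$ as well as for $\eta>1/2$.

*Definition 1.* The loss $\phi$ is *classification-calibrated* if $H^-(\eta)>H(\eta)$ whenever $\eta\ne1/2$, or equivalently if $\tilde\psi>0$ on $(0,1]$.

### 2.3 The ψ-Transform and the Comparison Theorem

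*Definition 2.* A *minorant* is an affine function $\ell$ with $\ell\le\tilde\psi$ on $[-1,1]$. The *ψ-transform* of $\phi$ is

$$\psi(\theta)=\sup\{\ell(\theta):\ell\text{ is a minorant}\}.$$

This is BJM's definition $\psi=\tilde\psi^{**}$ written out, because $\lambda t-\mu$ is a minorant exactly when $\mu\ge\tilde\psi^*(\lambda)=\sup_t(\lambda t-\tilde\psi(t))$. The zero function is a minorant, so $\psi\ge0$.

**Theorem 1** (BJM). Let $\phi$ be any nonnegative loss.

1. Inequality (1) holds for every distribution and every measurable $f$.
2. If $|\mathcal X|\ge2$, then for each $\theta\in[0,1]$ and $\epsilon>0$, some distribution and some measurable $f$ satisfy
$$R(f)-R^*=\theta,\qquad \psi(\theta)\le R_\phi(f)-R_\phi^*\le\psi(\theta)+\epsilon.$$
3. These statements are equivalent:

   a. $\phi$ is classification-calibrated.

   b. A sequence $(\theta_i)$ in $[0,1]$ tends to $0$ if and only if $\psi(\theta_i)\to0$.

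   c. Under every distribution, every sequence of measurable $f_i$ with $R_\phi(f_i)\to R_\phi^*$ has $R(f_i)\to R^*$.

Several ingredients of the proof are inherited. The pointwise inequality in Lemma 1 and the test distributions on one and two points are those of BJM, and the two identities in Lemma 1 are standard. Bounding the cost of an error uniformly away from $\eta=1/2$ is the idea of uniform calibration (Zhang 2004b; Steinwart 2007; Scott 2010). The choice of an extreme slope in Lemma 3 is familiar from the extension step of the Hahn–Banach theorem. Our contribution is to replace all of BJM's analysis of $\psi$ by Lemmas 2 and 3 and inequality (4).

**Lemma 1.** For measurable $f$, let

$$Z=|2\eta(X)-1|\;\mathbb 1\big[\operatorname{sign}f(X)\ne\operatorname{sign}(2\eta(X)-1)\big],\qquad D=C_{\eta(X)}(f(X))-H(\eta(X)).$$

Then

$$R(f)-R^*=\mathbf EZ,\qquad R_\phi(f)-R_\phi^*=\mathbf ED,\qquad \tilde\psi(Z)\le D.$$

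*Proof.* Given $X$, the probability of error is $\min\{\eta(X),1-\eta(X)\}+Z$, and $Z$ vanishes for $f=2\eta-1$. This gives the first identity.

Next, choose $\alpha_1,\alpha_2,\dots$ so that the points $(\phi(\alpha_k),\phi(-\alpha_k))$ are dense in the planar set $\{(\phi(\alpha),\phi(-\alpha)):\alpha\in\mathbb R\}$. Then $H(\eta)=\inf_kC_\eta(\alpha_k)$ for every $\eta$, so $H$ is measurable. Assigning to $x$ the first $\alpha_k$ with $C_{\eta(x)}(\alpha_k)<H(\eta(x))+\epsilon$ defines a measurable discriminant with $D<\epsilon$. Every $f$ has $R_\phi(f)=\mathbf EH(\eta(X))+\mathbf ED$ and $D\ge0$, so $R_\phi^*=\mathbf EH(\eta(X))$. This gives the second identity.

Finally, if $Z=0$, then $\tilde\psi(Z)=0\le D$. Otherwise $f(X)(2\eta(X)-1)\le0$, so $D\ge H^-(\eta(X))-H(\eta(X))=\tilde\psi(Z)$. ∎

**Lemma 2.** The function $\tilde\psi$ is lower semicontinuous on $[0,1]$.

*Proof.* Fix $\eta\in[1/2,1]$ and $\kappa\in(0,1)$. Every $\eta'\in[1/2,1]$ close enough to $\eta$ has $\eta'\ge\kappa\eta$ and $1-\eta'\ge\kappa(1-\eta)$, even when $\eta=1$. Because $\phi\ge0$, this gives

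$$C_{\eta'}\ge\kappa\,C_\eta, \tag{3}$$

and so $H^-(\eta')\ge\kappa H^-(\eta)$ by (2). Thus $H^-$ is lower semicontinuous on $[1/2,1]$. So is $-H$, as a supremum of continuous functions. ∎

**Lemma 3.** If $\theta\in[0,1]$ and $y>\psi(\theta)$, then there are $u,v,\gamma\in[0,1]$ with

$$\gamma u+(1-\gamma)v=\theta,\qquad \gamma\tilde\psi(u)+(1-\gamma)\tilde\psi(v)\le y.$$

*Proof.* If $\tilde\psi(\theta)\le y$, take $u=v=\theta$. Otherwise $\tilde\psi(\theta)>y>0$, so $\theta>0$, and we draw the tangent from $(\theta,y)$ to the part of the graph on its left. By Lemma 2, the slope

$$\frac{y-\tilde\psi(t)}{\theta-t},\qquad 0\le t<\theta,$$

is upper semicontinuous in $t$ and negative near $\theta$. It is positive at $0$, so it attains a maximum $\lambda>0$ at some $u\in[0,\theta)$.

The line $\ell(t)=y+\lambda(t-\theta)$ therefore satisfies $\ell\le\tilde\psi$ on $[0,\theta]$, with equality at $u$. On $[-1,0]$ we also have $\ell\le\ell(0)\le0\le\tilde\psi$. But $\ell$ is not a minorant, because $\ell(\theta)>\psi(\theta)$. Hence $\tilde\psi(v)<\ell(v)$ for some $v\in(\theta,1]$. (In particular, this case cannot occur when $\theta=1$.) Writing $\theta=\gamma u+(1-\gamma)v$, we get

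$$\gamma\tilde\psi(u)+(1-\gamma)\tilde\psi(v)\le\gamma\ell(u)+(1-\gamma)\ell(v)=y.\qquad∎$$

*Proof of Theorem 1.* **Part 1.** By Lemma 1, every minorant $\ell$ satisfies

$$\ell\big(R(f)-R^*\big)=\mathbf E\,\ell(Z)\le\mathbf ED=R_\phi(f)-R_\phi^*.$$

Take the supremum over $\ell$.

**Part 2.** Apply Lemma 3 with $y=\psi(\theta)+\epsilon/2$. Give two points of $\mathcal X$ the masses $\gamma$ and $1-\gamma$, and let $2\eta-1$ equal $u$ and $v$ there. By (2), at each point we can choose a value $f\le0$ with $C_\eta(f)\le H^-(\eta)+\epsilon/2$. Extend $\eta$ and $f$ to be constant on a measurable set separating the points, and on its complement. Then $Z=2\eta(X)-1$ and $D\le\tilde\psi(Z)+\epsilon/2$. Hence $\mathbf EZ=\theta$ and $\mathbf ED\le\psi(\theta)+\epsilon$. Lemma 1 and part 1 give the claim.

**Part 3.** Assume (a), and fix $\delta\in(0,1)$. By Lemma 2, $\tilde\psi$ attains a minimum $m_\delta$ on $[\delta,1]$, and $m_\delta>0$. The line $m_\delta(t-\delta)$ is a minorant, since it is at most $0$ on $[-1,\delta]$ and at most $m_\delta$ on $[\delta,1]$. On the other hand, every minorant has $\ell(\theta)=(1-\theta)\ell(0)+\theta\ell(1)\le\theta\tilde\psi(1)$ for $\theta\in[0,1]$. Thus

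$$m_\delta(\theta-\delta)\le\psi(\theta)\le\theta\,\tilde\psi(1),\qquad\theta\in[0,1]. \tag{4}$$

If $\theta_i\to0$, the upper bound gives $\psi(\theta_i)\to0$. If $\psi(\theta_i)\to0$, the lower bound gives $\limsup\theta_i\le\delta$ for every $\delta$. This proves (b).

Part 1 and $\psi\ge0$ show that (b) implies (c).

If (a) fails, then $\tilde\psi(\theta)=0$ for some $\theta\in(0,1]$. Take $\eta\equiv(1+\theta)/2$. By (2), there are constant functions $f_i\le0$ with $R_\phi(f_i)\to H^-(\eta)=H(\eta)=R_\phi^*$. Each has $R(f_i)-R^*=\theta$, so (c) fails. ∎

### 2.4 An Example

Example 9 of BJM is a nonconvex loss with $\tilde\psi(t)=\min\{4t,(5t+1)/2\}$ on $[0,1]$. The line $3t$ is a minorant and $\tilde\psi(1)=3$, so (4) gives $\psi(\theta)=3\theta$. For $3\theta<y<\tilde\psi(\theta)$, the tangent in Lemma 3 touches the graph at $u=0$. Its slope $y/\theta$ exceeds $3$, so it passes above the graph at $v=1$. The resulting distribution has mass $1-\theta$ at a point where the label is a fair coin, and mass $\theta$ at a point where the label is certain and $f$ gets it wrong.

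### 2.5 Comparison With the Original Argument

Table 1 lists what each proof needs at each stage.

*Table 1. Ingredients of the Two Proofs*

| Stage | BJM | This article |
|---|---|---|
| Regularity | Concavity of $H$ and piecewise concavity of $H^-$; continuity of $H,H^-,\tilde\psi,\psi$; Rockafellar's theorem 10.2, twice | Semicontinuity of $\tilde\psi$, from (3) |
| $R_\phi^*=\mathbf EH(\eta(X))$ | Stated without proof | Proved in Lemma 1 |
| Part 1 | Jensen's inequality | Linearity of expectation |
| Part 2 | Closedness of the convex hull of the epigraph and reduction to two points, both stated without proof | One tangent line |
| Part 3 | Closedness again; continuity of $\psi$; a subsequence argument | The linear bounds (4) |

## 3. THE BOUND UNDER LOW NOISE

Suppose that there are $c>0$ and $\nu\in(0,1]$ such that every measurable $g:\mathcal X\to\{\pm1\}$ satisfies

$$P\big(g(X)(\eta(X)-1/2)<0\big)\le c\big(R(g)-R^*\big)^\nu. \tag{5}$$

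This is the noise condition of Mammen and Tsybakov (1999) and Tsybakov (2004). Under it, BJM (thm. 3) sharpened (1) by splitting $\mathcal X$ at a noise threshold and tuning the threshold. With minorants, it is enough to notice that the intercept of the line is needed only where $f$ errs.

**Theorem 2.** Under (5), every measurable $f$ with $r=R(f)-R^*>0$ satisfies

$$c\,r^\nu\,\psi\Big(\frac{r^{1-\nu}}c\Big)\le R_\phi(f)-R_\phi^*.$$

The bound of BJM has $2c$ in place of $c$ inside $\psi$. Mao, Mohri, and Zhong (2024) removed this factor for transforms of power type by reweighting toward the set where $f$ errs. Theorem 2 is that idea expressed through minorants.

*Proof.* Let $p=cr^\nu$. Condition (5) with $g=\operatorname{sign}f$ gives $r=\mathbf EZ\le P(Z>0)\le p$, so $r/p\in(0,1]$. A minorant $\ell(t)=\lambda t-\mu$ has $\mu\ge0$ and satisfies $\lambda Z-\mu\mathbb 1[Z>0]\le\tilde\psi(Z)\le D$. Therefore

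$$p\,\ell(r/p)=\lambda r-\mu p\le\lambda r-\mu P(Z>0)\le\mathbf ED.$$

Take the supremum over $\ell$. ∎

## 4. CONCLUSIONS

We have proved the comparison theorem of BJM for all nonnegative losses without developing any theory of the function $\psi$. The bound holds because expectation commutes with affine maps. It is optimal because a tangent through a point above $\psi$ must cross the graph of $\tilde\psi$, and the points of contact and crossing define a nearly extremal distribution. Calibration suffices because it leaves room under the graph for a line of positive slope through $(\delta,0)$, for every $\delta\in(0,1)$.

## APPENDIX: THE POSSIBLE SHAPES OF $\tilde\psi$

One might hope to shorten the proof further through some special property of $\tilde\psi$, such as monotonicity. The next result shows that every smooth shape occurs.

**Lemma A.1.** Let $G:[0,1]\to[0,\infty)$ be twice continuously differentiable, with $G(0)=0$. Then some measurable $\phi\ge0$ has $\tilde\psi=G$ on $[0,1]$.

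*Proof.* Choose $M>0$ with $2M\ge G'(0)$ and $2M\ge\max G''$. On $[-1,1]$, define

$$F(t)=M(2-|t|-t^2)+G(\max\{t,0\}).$$

Then $F\ge0$. It is concave, because $F''\le0$ on each side of $0$ and its slope at $0$ passes from $M$ to $G'(0)-M\le M$. For $s\in[-1,1]$, let $L_s$ be the tangent to $F$ at $s$, using the left derivative at $0$. Then $L_s\ge F$ and $\inf_sL_s=F$ on $[-1,1]$.

Set $\phi(s-2)=L_s(1)$ and $\phi(2-s)=L_s(-1)$ for $s\in[-1,1]$, and $\phi=\max F$ elsewhere. For $t\in[0,1]$ and $\eta=(1+t)/2$,

$$C_\eta(s-2)=L_s(t),\qquad C_\eta(2-s)=L_s(-t),$$

and $C_\eta=\max F$ at all other arguments. By (2), $H^-(\eta)=F(t)$, whereas $H(\eta)=\min\{F(t),F(-t)\}=F(-t)$. The difference is $G(t)$. ∎

By Lemma 1, part 2 of Theorem 1 on a two-point space therefore implies Lemma 3 for every such $G$. Likewise, because $\psi\le\tilde\psi$, part 3 implies that every such $G$ that is positive on $(0,1]$ is bounded away from $0$ on each $[\delta,1]$. So the two facts about graphs that our proof uses are, for smooth graphs, consequences of the theorem itself.
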